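# Making the gradient small while keeping the cost function bound of the optimized gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant, how small a deterministic first-order method for smooth convex minimization can make the gradient when its cost function bound must be nearly optimal. The OGM-OG method of Kim and Fessler has a cost function bound twice the optimal one and a gradient norm rate $O(1/N^{1.5})$. We propose a method, named OGM-S, that switches from the optimized gradient method (OGM) to OGM-G at a time chosen by a cutting-plane test. For any $0\le K<N$, it uses $N$ oracle calls and returns a point that satisfies the cost function bound of $N-K$ iterations of OGM and has gradient norm at most $22LR/((N-K)^{1.5}\sqrt{K+1})$. For $K\le N/2$, the best earlier bound under this requirement is of order $LR/(N(K+1))$. We also prove that the new bound is optimal up to a constant among all deterministic methods throughout this range.

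## 1 Introduction

First-order methods for smooth convex minimization are usually compared by their worst-case cost function value or by their worst-case gradient norm. Dual approaches need both, because the dual gradient measures primal infeasibility. Let $L$ be the Lipschitz constant of the gradient, $R$ a bound on the initial distance to a minimizer, and $N$ the number of oracle calls. OGM [2, 7, 8] has the optimal cost function bound [1], which is about $LR^2/N^2$. However, on a simple quadratic all of its secondary iterates have gradient norm of order at least $LR/N$ [9, Sec. 3.2.1].

Kim and Fessler [9] therefore designed OGM-OG. Their main theorem [9, Sec. 5.4], written for $N\ge2$ oracle calls, is the pair of bounds

$$f(y_N)-f_*\le\frac{2LR^2}{(N+1)^2},\qquad \min_i\|\nabla f(x_i)\|\le\frac{\sqrt6\,LR}{(N-1)\sqrt N}.\tag{1.1}$$

The gradient bound has since been improved. Running an accelerated method and then OGM-G [10], each for half of the budget, gives the rate $O(1/N^2)$ [16, Remark 2.1], whose order is optimal [13]. Lemniscate acceleration [11] has the bound $\varpi^2LR/(N+1)^2$ with $\varpi^2\approx6.88$, and it is the optimal fixed-step method for the final gradient norm [4]. Randomization has also been used to lower the constant of OGM-G [18].

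These results concern the gradient alone. Suppose that we also require the cost function bound that OGM reaches after $N-K$ calls, with $K\le N/2$. To our knowledge, the best available guarantee then comes from giving the last $K$ calls to OGM-G, and it is $O(LR/(N(K+1)))$.

This paper shows that the optimal guarantee under this requirement is

$$\Theta\!\left(\frac{LR}{N^{1.5}\sqrt{K+1}}\right),$$

which is smaller by a factor of order $\sqrt{N/(K+1)}$. Theorem 4.2 gives the upper bound at a single final point. Theorem 5.3 gives the lower bound for every deterministic method, even if each criterion is measured at its best iterate.

In particular, for $K\to\infty$ with $K=o(N)$, both bounds in (1.1) improve together: the cost function constant drops from $2$ to the optimal $1$, and the gradient norm is $o(1/N^{1.5})$. The lower bound shows that the optimal constant $1$ is incompatible with an $O(1/N^2)$ gradient rate. We do not improve the constant $\varpi^2$ for the gradient alone.

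Using stored oracle answers to sharpen the guarantee of OGM is an idea of Florea and Nesterov [3] and of Grimmer, Shu and Wang [5]. Our analysis extracts information from the *failure* of such a test. Our lower bound combines the resisting oracle of [14], smoothing as in [6], and a chain of the type used by Drori [1]. The additional ingredient is a second chain that can be uncovered only by slowing down on the first.

Sec. 2 fixes the setting. Sec. 3 reviews OGM and OGM-G and extends the analysis of the latter. Sec. 4 proposes OGM-S, and Sec. 5 proves the lower bound. Sec. 6 compares methods, and Sec. 7 concludes.

## 2 Smooth convex problem and first-order methods

### 2.1 Smooth convex problem

Let $\mathcal F_L(\mathbb R^d)$ be the class of convex functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and attain their minimum $f_*$. We assume that $\|x_0-x_*\|\le R$ for some minimizer $x_*$. Algorithms and proofs are written for $L=1$; in general, apply them to $f/L$.

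With a point $x$ we associate

$$g=\nabla f(x),\quad y=x-g,\quad \phi=f(x)-\tfrac12\|g\|^2,\quad \ell(u)=\phi+\langle g,u-y\rangle,\tag{2.1}$$

and we call $\ell$ the *cut* at $x$. The cut at $x_*$ is the constant $f_*$. The inequality $f(x')\ge f(x)+\langle g,x'-x\rangle+\frac12\|g'-g\|^2$ [15, Thm. 2.1.5] rearranges to

$$\ell(y')\le\phi',\qquad\text{and in particular}\qquad \ell(x_*)\le f_*\le\phi,\tag{2.2}$$

where primes refer to any other point $x'$. The upper bounds on $\ell$ also hold for convex combinations of cuts.

### 2.2 First-order methods

A *deterministic method with $N$ calls* evaluates $f$ and $\nabla f$ at $x_0,\dots,x_{N-1}$ and returns $x_N$. Each $x_i$ may depend arbitrarily on $L,R,N,x_0$ and the earlier answers. The method is *fixed-step* if $x_i-x_0$ is a linear combination of the earlier gradients with predetermined coefficients.

## 3 Review and extension of the worst-case analysis of OGM and OGM-G

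### 3.1 Cost function analysis of OGM

Let $a_0=0$, $a_i=1+\sqrt{1+a_{i-1}^2}$ and $A_i=a_i^2/2$. Then $A_i=A_{i-1}+a_i$. The increments $a_i-a_{i-1}=1+1/(a_{i-1}+a_i-1)$ exceed $1$ and decrease. Summing them gives $a_i=i+O(\log i)$, and substituting this back gives, for $i\ge1$,

$$a_i\ge i+1,\qquad a_i/i\ \text{ is nonincreasing},\qquad a_i=i+\tfrac12\log i+O(1).\tag{3.1}$$

> **Algorithm OGM.** Set $y_0=z_0=x_0$. For $i=1,2,\dots$:
>
> - $x_{i-1}=(A_{i-1}y_{i-1}+a_iz_{i-1})/A_i$.
> - Compute $g_i,y_i,\phi_i,\ell_i$ from $x_{i-1}$ by (2.1).
> - $z_i=z_{i-1}-a_ig_i$.

Since $A_i=a_i^2/2$, the iterates satisfy

$$A_iy_i=A_{i-1}y_{i-1}+a_i\,\frac{z_{i-1}+z_i}{2}.\tag{3.2}$$

The next lemma is the known potential inequality of OGM (see, e.g., [17]).

**Lemma 3.1.** *For all $n\ge1$ and $u\in\mathbb R^d$,*

$$A_n\phi_n+\tfrac12\|z_n-u\|^2\le\sum_{i=1}^na_i\ell_i(u)+\tfrac12\|x_0-u\|^2.$$

*Proof.* Evaluating $\ell_i$ on the convex combination (3.2) and using (2.2) gives

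$$A_i\phi_i\le A_{i-1}\phi_{i-1}+a_i\ell_i(u)+\tfrac12\|z_{i-1}-u\|^2-\tfrac12\|z_i-u\|^2,$$

where the first term on the right is absent for $i=1$. Sum over $i$. ∎

Taking $u=x_*$ and using $f(y_n)\le\phi_n$ gives $f(y_n)-f_*\le LR^2/a_n^2$ [8]. For $d\ge n+1$, the exact optimal bound for $n$ calls is $LR^2/(2\theta_n^2)$, where $\theta_n>0$ solves $\theta_n^2=A_n+\theta_n$ [1, 7]. One has $A_n\le\theta_n^2\le A_{n+1}$. Thus the bound $LR^2/a_{N-K}^2$ trails the optimal bound for $N$ calls by at most $K+1$ calls.

### 3.2 Gradient norm analysis of OGM-G

We use OGM-G [10] without the special choice of its first coefficient.

> **Algorithm OGM-G$(y,M)$.** Set $\tilde y_0=y$, $v_0=0$ and $s_i=a_{M+2-i}/2$. For $i=1,\dots,M+1$:
>
> - $\tilde x_{i-1}=\tilde y_{i-1}-(2s_i-1)v_{i-1}$.
> - Compute $\tilde g_i,\tilde y_i,\tilde\phi_i,\tilde\ell_i$ from $\tilde x_{i-1}$ by (2.1).
> - $v_i=v_{i-1}+(\tilde g_i-v_{i-1})/s_i$.
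>
> Return $\tilde x_M$. This takes $M$ calls, as $\tilde g_{M+1}$ is needed only in the analysis.

The usual analysis [10, 12] compares $f$ with the constant $f_*$. The next lemma allows a comparison function with nonzero slope, which the algorithm need not know.

**Lemma 3.2.** *Let $(y,\phi)$ be associated with some point by (2.1). Let $\ell$ be a convex combination of cuts, with slope $v$, and put $\delta=\phi-\ell(y)$. Then the output of OGM-G$(y,M)$ satisfies*

$$f(\tilde x_M)\le\phi,\qquad\|\nabla f(\tilde x_M)\|\le\|v\|+\sqrt{\|v\|^2+\delta/s_1^2},$$

*where $s_1\ge(M+2)/2$.*

*Proof.* See Appendix A. ∎

With $\ell\equiv f_*$, the two lemmas show that $N-K$ calls of OGM followed by $K$ calls of OGM-G give the gradient bound

$$\frac{2LR}{(N-K+1)(K+2)}.\tag{3.3}$$

Sec. 6.2 shows that this order is tight for that concatenation.

## 4 OGM with an adaptive switching time

### 4.1 The proposed method

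Fix $0\le K<N$, and write $\bar N=N-K$ and $\bar A=A_{\bar N}$.

> **Algorithm OGM-S** (S for switching). For $n=1,2,\dots$:
>
> - Perform iteration $n$ of OGM.
> - Compute $c_n=\min_u\big\{\max_{i\le n}\ell_i(u)+\frac1{2\bar A}\|u-x_0\|^2\big\}$.
> - If $\phi_j\le c_n$ for some $j$ with $\max\{1,2n-N-3\}\le j\le n$, let $b$ be the smallest such $j$, set $\tau=n$, and return $x_N=\text{OGM-G}(y_b,N-\tau)$.

The dual of the problem defining $c_n$ is a quadratic program over the simplex in $\mathbb R^n$. Solving it requires neither oracle calls nor $R$.

Lemma 3.1 gives $\phi_{\bar N}\le c_{\bar N}$, so $\tau\le\bar N$. Taking $u=x_*$ in the definition of $c_\tau$ gives

$$\phi_b-f_*\le R^2/a_{\bar N}^2.\tag{4.1}$$

### 4.2 A worst-case bound for OGM-S

An early switch leaves many calls for OGM-G. A late switch means that Lemma 3.1 was nearly tight just before it, and we show that the recent cuts then average to a nearly flat function. Define

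$$w=N-\tau+2\ge K+2,\qquad n=\tau-1,\qquad k=n-w=2\tau-N-3.$$

Then $k\le b\le n+1$ and $\bar N-k=2w-(K+1)$.

**Lemma 4.1.** *Suppose that $k\ge1$, and let*

$$r^2=4R^2(1-A_k/\bar A),\qquad D=A_n-A_k,\qquad\kappa=a_{n+1}/D.$$

*Then $\|z_i-z_j\|\le2r$ for $k\le i,j\le n$. Moreover, $\ell=\sum_{j=k+1}^n(a_j/D)\ell_j$ has slope $v$ with $\|v\|\le2r/D$, and*

$$A_b\big(\phi_b-\ell(y_b)\big)\le\big(\tfrac52+\tfrac32\kappa+\tfrac12\kappa^2\big)r^2.$$

*Proof.* See Appendix B. ∎

**Theorem 4.2.** *Let $f\in\mathcal F_L(\mathbb R^d)$ and $0\le K<N$. OGM-S makes $N$ calls, and its output satisfies*

$$f(x_N)-f_*\le\frac{LR^2}{a_{N-K}^2}\le\frac{LR^2}{(N-K+1)^2},\tag{4.2}$$

$$\|\nabla f(x_N)\|\le LR\,\min\left\{\frac{2}{(N-K+1)(K+2)},\ \frac{22}{(N-K)^{1.5}\sqrt{K+1}}\right\}.\tag{4.3}$$

*Proof.* Lemma 3.2 applies with $s_1\ge w/2$, and together with (4.1) it gives (4.2). With $\ell\equiv f_*$ it also gives

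$$\|\nabla f(x_N)\|\le\frac{2R}{(\bar N+1)w}.$$

This implies the first bound in (4.3). If $w\ge\bar N/121$, then $w\ge\sqrt{\bar N(K+1)}/11$, and it implies the second bound as well.

Now suppose that $w<\bar N/121$. Then $k>\frac{119}{121}\bar N$, so Lemma 4.1 applies. By (3.1),

$$D\ge wa_{k+1}\ge wk,\qquad A_b\ge\frac{k^2}2,\qquad\kappa\le\frac{a_\tau}{2a_{k+1}}\le\frac{\bar N}{2k}\le\frac{121}{238}.$$

Hence $\|v\|\le2r/(wk)$ and $\delta\le6.8\,r^2/k^2$. Lemma 3.2 now gives

$$\|\nabla f(x_N)\|\le\big(2+\sqrt{4+27.2}\big)\frac r{wk}\le\frac{7.6\,r}{wk}.$$

Using (3.1) again,

$$r^2\le4R^2\Big(1-\frac{k^2}{\bar N^2}\Big)\le\frac{8R^2\,(2w-(K+1))}{\bar N}\le\frac{8R^2w^2}{\bar N(K+1)}.$$

The claim follows because $7.6\cdot\sqrt8\cdot\frac{121}{119}<22$. ∎

Theorem 4.2 implies the bounds (1.1), at the single point $x_N$, for every $N\ge2$. Indeed, if $\bar N+1=\lceil(N+1)/\sqrt2\,\rceil$, then

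$$(\bar N+1)(K+2)\ge(N+1)(0.207N+0.914)\ge0.86\,(N+1)\sqrt N.$$

## 5 A lower bound for the gradient norm of nearly optimal methods

### 5.1 A family of hard functions

By rescaling and translating, take $L=1$, $x_0=0$ and $R^2=N+1$. Fix an integer $1\le m\le N+2$, and put

$$P=N+41+\log(N+1),\qquad\varepsilon=\frac1{40P^2},\qquad\Delta=m\varepsilon,\qquad T(j)=\varepsilon\min\{(j-1)_+,m\}.$$

Each step $k=0,\dots,N$ will be declared either *regular* or *slow*. Define levels by $\sigma_0=1/40$ and

$$\sigma_{k+1}=\begin{cases}\sigma_k-\sigma_k^2,&k\text{ regular},\\ \sigma_k-\frac78\sigma_k^2,&k\text{ slow}.\end{cases}$$

A slow step increases $1/\sigma_k$ by at most $0.9$. The $j$th regular step increases it by at most $1+1/(38+j)$. If there are $\varsigma$ slow steps in all, then

$$1/\sigma_{N+1}\le P-\varsigma/10.\tag{5.1}$$

In particular, $\sigma_k^2\ge40\varepsilon$ and $\sigma_k>\Delta$ for all $k\le N+1$.

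For orthonormal vectors $e_0,\dots,e_N,e'_0,\dots,e'_{m-1}$, define

$$p_k(y)=\sigma_k(1-\langle e_k,y\rangle),\qquad H_k=\tfrac23p_k+\tfrac13\max_{i\le k}\{p_i+T(k-i)\},$$

$$S(y)=\max\Big\{0,\ \max_{0\le l<m}\big(1-l/m-\gamma\langle e'_l,y\rangle\big)\Big\},\qquad\gamma=(m\Delta)^{-1/2}.$$

At a slow step we set $h_k=H_k$. At a regular step we set

$$h_k=\sum_{i\le k}\lambda_i\big(p_i+T(k-i)\big)\tag{5.2}$$

for a probability vector $\lambda$ with $\lambda_k\ge2/3$, chosen below. In both cases $h_k\le H_k$. For $0\le i\le j\le N$, let

$$\Phi_{ij}=\tfrac12(h_i+h_j)+\tfrac13T(j-i)\min\{S,1\}+\tfrac13\Delta\,(S-1)_+.$$

Since $0\le T\le\Delta$, the last two terms form a nondecreasing convex function of $S$, so $\Phi_{ij}$ is convex. Finally, put

$$\Phi=\max\Big\{\Delta,\ \max_{i\le j}\Phi_{ij}\Big\},\qquad f(x)=\min_y\big\{\Phi(y)+\tfrac12\|x-y\|^2\big\}.$$

At $x_*=\sum_ke_k$ we have $p_k=0$ and $S=1$, so every $\Phi_{ij}(x_*)\le2\Delta/3$. Hence $f\in\mathcal F_1(\mathbb R^d)$ has the minimizer $x_*$, with $\|x_*\|=R$ and $f_*=\Delta$.

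The terms containing $S$ take over wherever distant pieces $h_i$ and $h_j$ would be active together. They prevent a method from obtaining a small gradient by averaging until it has uncovered all of $S$.

### 5.2 The resisting oracle

Let $d\ge3N+3$, and treat the output $x_N$ as one more query. Each new direction is chosen orthogonal to all queries so far and to all directions already chosen. Given $x_k$, choose $e_k$ and define

$$\bar\sigma=\sigma_k-\sigma_k^2,\qquad\Lambda(t)=\sum_{i<k}\frac{\big(p_i(x_k)+T(k+1-i)-t\big)_+}{\sigma_i^2}.\tag{5.3}$$

Below, $S_k$ denotes $S$ with only those pieces whose directions are chosen by the end of step $k$, together with the zero piece.

- **Regular step**, if $\Lambda(\bar\sigma+\sigma_k^2/4)\le1/3$. Let $t$ be the least number $\ge\bar\sigma$ with $\Lambda(t)\le1/3$. In (5.2), take $\lambda_i$ to be the $i$th term of $\Lambda(t)$ for $i<k$, and $\lambda_k=1-\Lambda(t)$. Put $\Psi_k=h_k+\frac13\Delta(S_k-1)_+$.
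- **Slow step**, otherwise. Choose the next direction $e'_l$, if one remains. Put $\Psi_k=\max_{i\le j\le k}\Phi_{ij}$, with $S_k$ in place of $S$.

In both cases, let $y_k$ minimize $\Psi_k(y)+\frac12\|x_k-y\|^2$. The oracle returns this minimum value and the gradient $x_k-y_k$. Unused directions are chosen after step $N$.

**Lemma 5.1.** *The answer at step $k$ equals $(f(x_k),\nabla f(x_k))$ for the final function $f$, and $f(x_k)\ge\sigma_{k+1}$.*

*Proof.* See Appendix C. ∎

**Lemma 5.2.** *At every regular step and at each of the first $m$ slow steps,*

$$\|\nabla f(x_k)\|\ge\frac16\sqrt{\frac\varepsilon m}\ge\frac1{40P\sqrt m}.$$

*Proof.* See Appendix D. ∎

### 5.3 The lower bound

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $0\le K<N$ and $d\ge3N+3$. Suppose that a deterministic method with $N$ calls guarantees*

$$\min_{0\le i\le N}f(x_i)-f_*\le LR^2/a_{N-K}^2$$

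*for all $f\in\mathcal F_L(\mathbb R^d)$ with $\|x_0-x_*\|\le R$. Then for some such $f$,*

$$\min_{0\le i\le N}\|\nabla f(x_i)\|\ge\frac{c\,LR}{N^{1.5}\sqrt{K+1}}.$$

*Proof.* If $K\le N/2$, then (3.1) gives

$$\sqrt{P(N+1)}\le\tfrac12(P+N+1)=N+\tfrac12\log N+O(1)\le a_{N-K}+O(K+1).$$

So there is an absolute constant $C\ge1$ such that

$$\frac{N+1}{a_{N-K}^2}\le\frac1P\Big(1+\frac{C(K+1)}P\Big)\qquad\text{whenever }K\le N/2.\tag{5.4}$$

Run the resisting oracle with $m=\min\{N+2,\lceil21C(K+1)\rceil\}$. Suppose that more than $m$ steps are slow. Then $m\le N$, so $m>20C(K+1)$ and $K\le N/2$. By Lemma 5.1 and (5.1), every $i$ satisfies

$$f(x_i)-f_*\ge\sigma_{N+1}-\Delta\ge\frac1P+\frac m{10P^2}-\frac m{40P^2}\ge\frac1P\Big(1+\frac m{20P}\Big).$$

By (5.4), this contradicts the cost function guarantee.

Hence at most $m$ steps are slow, and Lemma 5.2 covers every step. The claim follows from $R=\sqrt{N+1}$, $P=O(N)$ and $m=O(K+1)$. ∎

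## 6 Discussion

### 6.1 Summary of the worst-case bounds

The table lists asymptotic bounds for $K=o(N)$, in units of $LR^2$ and $LR$.

| Method | Cost function | Gradient norm |
|---|---|---|
| OGM [7, 9] | $N^{-2}$ | $\sqrt2\,N^{-1}$ |
| OGM-OG [9] | $2N^{-2}$ | $\sqrt6\,N^{-1.5}$ |
| Lemniscate [11] | constant above $1$, by Thm. 5.3 | $\varpi^2N^{-2}$ |
| OGM, then $K$ calls of OGM-G | $N^{-2}$ | $2N^{-1}(K+2)^{-1}$ |
| **OGM-S** | $N^{-2}$ | $22\,N^{-1.5}(K+1)^{-0.5}$ |
| **Lower bound** | given (4.2) | $c\,N^{-1.5}(K+1)^{-0.5}$ |

The two theorems can also be read in terms of constants. Fix $\eta\in(0,1/2]$ and let $N$ be large. Among deterministic methods with cost function bound $(1+\eta)LR^2/N^2$, the optimal gradient bound is $\Theta(\eta^{-1/2})\,LR/N^2$. This follows from Theorem 4.2 with $K=\lfloor\eta N/4\rfloor$ and Theorem 5.3 with $K=\lceil\eta N\rceil$. The bound (3.3) gives only $O(\eta^{-1})\,LR/N^2$.

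### 6.2 Non-optimality of a fixed switching time

A sharper analysis of the concatenation cannot replace the test. Let $N\ge4$, $K\le N/4$, $n=N-K$, $k=n-K-1$ and $D=A_n-A_k$. In one dimension, let $x_0=0$ and let $f'(x)$ be $x-R$ clipped to $[-2R/A_k,\,G]$, where

$$G=R\min\Big\{\frac1{2D},\ \frac D{4A_nA_{K+1}}\Big\}=\Theta\Big(\frac R{N(K+1)}\Big).$$

The first $k$ gradients of OGM equal $-2R/A_k$, and (3.2) gives $y_k=R$ and $z_k=2R$. Then $z_i\ge3R/2$ for $k\le i\le n$, so $y_n-R\ge DR/(2A_n)$.

In OGM-G$(y_n,K)$ all $v_i\le G$, so (A.1) gives $\tilde y_{K+1}\ge y_n-GA_{K+1}>R$. The final gradient therefore equals $G$, which has the order of (3.3).

### 6.3 Methods with the exactly optimal cost function bound

For $d\ge N+2$, OGM with its modified last step is the only fixed-step method with the bound $LR^2/(2\theta_N^2)$ [4, Thm. 1.1]. On $\frac L2\|x\|^2$ with $\|x_0\|=R$, all of its iterates $x_i$ have gradient norm at least $LR/\theta_N$ [9, Sec. 3.2.1]. An adaptive method can do better by a factor of order $\sqrt N$.

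**Corollary 6.1.** *There is a deterministic method with $N$ calls such that*

$$f(x_N)-f_*\le\frac{LR^2}{2\theta_N^2},\qquad\min_{i<N}\|\nabla f(x_i)\|\le\frac{33LR}{N^{1.5}}.$$

*Proof.* Run OGM-S with $K=0$. If $\tau<N$, shorten OGM-G by one call and spend the last call on its output. Then $s_1\ge w/3$, so the gradient bound grows by a factor of at most $3/2$. If $\tau=N\ge4$, Lemma 4.1 with $k=N-3$ gives $\|g_{N-1}\|\le2r/a_{N-1}\le10R/N^{1.5}$. If $N\le3$, use $\|\nabla f(x_0)\|\le R$.

Let $z$ attain the minimum defining $c_\tau$. Strong convexity and $\phi_b\le c_\tau$ give

$$\bar A(\phi_b-f_*)+\tfrac12\|z-x_*\|^2\le\tfrac12R^2.$$

With $\theta=\theta_N$, return $x_N=(\bar Ay_b+\theta z)/\theta^2$. Let $g$ and $\ell$ be its gradient and cut. By (2.2),

$$\theta^2\big(f(x_N)+\tfrac12\|g\|^2\big)=\bar A\ell(y_b)+\theta\ell(z)\le\bar A\phi_b+\theta f_*+\tfrac12\theta^2\|g\|^2+\tfrac12\|z-x_*\|^2.$$

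Adding the two displays gives the cost function bound. ∎

## 7 Conclusion

We found the trade-off between the cost function and gradient norm bounds of deterministic first-order methods, up to a constant in the gradient bound. OGM-S attains it, and the $O(1/N^{1.5})$ rate of OGM-OG turns out to be the best rate compatible with an optimal cost function bound.

The constants are not optimized: the second term of (4.3) improves on the first only when $N-K$ exceeds roughly $121(K+2)^2/(K+1)$. Unlike OGM-OG, OGM-S uses function values and stores the cuts of its first phase. A limited-memory test, the trade-off within the fixed-step class, and a lower bound for randomized methods remain open.

## Appendix A. Proof of Lemma 3.2

We have $s_i^2-s_i=s_{i+1}^2$, $s_{M+1}=1$ and $\sum_{i=1}^{M+1}s_i=s_1^2$. The updates give

$$\tilde g_i-v_{i-1}=s_i(v_i-v_{i-1}),\qquad\tilde y_{i-1}-\tilde y_i=s_i(v_i+v_{i-1}),\qquad v_{M+1}=\tilde g_{M+1}.\tag{A.1}$$

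With $\tilde\phi_0=\phi$, (2.2) gives

$$\tilde\phi_{i-1}-\tilde\phi_i\ge\langle\tilde g_i,\tilde y_{i-1}-\tilde y_i\rangle.\tag{A.2}$$

*Cost function.* By (A.1), the right side of (A.2) equals

$$(s_i^2-s_i/2)\big(\|v_i\|^2-\|v_{i-1}\|^2\big)+\tfrac12s_i\|v_i+v_{i-1}\|^2.$$

The weights $s_i^2-s_i/2$ decrease to $1/2$, and $v_0=0$. Summation by parts therefore gives $\phi\ge\tilde\phi_{M+1}+\frac12\|\tilde g_{M+1}\|^2=f(\tilde x_M)$.

*Gradient.* Let $\hat\ell_0=\ell$ and $\hat\ell_i=(1-1/s_i)\hat\ell_{i-1}+\tilde\ell_i/s_i$. The slope of $\hat\ell_{i-1}$ is $v_{i-1}+(s_i^2/s_1^2)v$. Put

$$E_0=\delta/s_1^2,\qquad E_i=\big(\tilde\phi_i-\hat\ell_{i-1}(\tilde y_i)\big)/s_i^2\ge0.$$

Since $\tilde\ell_i(\tilde y_i)=\tilde\phi_i$, we have $\tilde\phi_{i-1}-\hat\ell_{i-1}(\tilde y_{i-1})=s_i^2E_{i-1}$. Combining this with (A.1) and (A.2) yields

$$E_i+\|v_i\|^2\le E_{i-1}+\|v_{i-1}\|^2+\frac{s_i}{s_1^2}\langle v,v_i+v_{i-1}\rangle.$$

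Summing up to an index that attains $V=\max_i\|v_i\|$ gives $V^2\le\delta/s_1^2+2\|v\|V$. Solve for $V$ and use $\|\tilde g_{M+1}\|\le V$. ∎

## Appendix B. Proof of Lemma 4.1

Let $n'=\max\{b,n\}$, $\mu=\max_{i\le n'}\ell_i$ and $\phi^+=\min_{k\le j\le n}\phi_j$. If $b\le n$, the failure of the test at iteration $n$ gives $\phi^+>c_{n'}$. If $b=n+1$, the minimality of $b$ gives the same inequality. So the closed convex set

$$U=\big\{u:\ \mu(u)+\|u-x_0\|^2/(2\bar A)\le\phi^+\big\}$$

is nonempty. Let $u$ be its point nearest to $x_0$, and let $\rho=\|u-x_0\|$.

*Step 1: $\rho\le2R$.* Suppose otherwise, and let $u_\alpha=(1-\alpha)u+\alpha x_*$. Since $\mu(x_*)\le f_*\le\phi^+$,

$$\mu(u_\alpha)\le\phi^+-(1-\alpha)\rho^2/(2\bar A).$$

For small $\alpha>0$ we also have $\|u_\alpha-x_0\|^2\le(\rho-\alpha(\rho-R))^2<(1-\alpha)\rho^2$. Thus $u_\alpha$ lies in $U$ and is closer to $x_0$, a contradiction.

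*Step 2: the points $z_j$ cluster around $u$.* For $j\le n'$, put

$$F_j=A_j(\phi_j-\mu(u)),\qquad\zeta_j=z_j-u,\qquad q_j=\mu(u)-\ell_j(u)\ge0.$$

Lemma 3.1 and $u\in U$ give, respectively,

$$F_j+\tfrac12\|\zeta_j\|^2+\sum_{i\le j}a_iq_i\le\tfrac12\rho^2\quad(j\le n'),\qquad F_j\ge\frac{A_k\rho^2}{2\bar A}\ge\tfrac12(\rho^2-r^2)\quad(k\le j\le n).\tag{B.1}$$

Hence $\|\zeta_j\|\le r$ for $k\le j\le n$, and $\sum_{i\le n}a_iq_i\le r^2/2$. As $v=(\zeta_k-\zeta_n)/D$, the first two claims follow.

*Step 3: the gap at $y_b$.* Put $Y_j=A_j(y_j-u)$ and $\bar\zeta_i=(\zeta_{i-1}+\zeta_i)/2$, so that $Y_i-Y_{i-1}=a_i\bar\zeta_i$ by (3.2). Expanding $\ell_j(y_b)$ and $\ell_j(y_j)=\phi_j$ around $u$ gives

$$A_b\big(\phi_b-\ell_j(y_b)\big)=(F_b-F_j)+(A_b-A_j)q_j+\langle g_j,Y_j-Y_b\rangle.$$

We average this identity over $k<j\le n$ with weights $a_j/D$ and bound the three terms.

1. By (B.1), the first average is at most $\frac12r^2-\frac12\|\zeta_b\|^2-\sum_{i\le b}a_iq_i$.
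2. Only indices $j<b$ contribute positively to the second average, and $(A_b-A_k)/D\le1+\kappa$. So it is at most $\sum_{i\le b}a_iq_i+\frac12\kappa r^2$.
3. Using $a_jg_j=\zeta_{j-1}-\zeta_j$ and exchanging sums, the third average equals
$$\sum_{i=k+1}^{b}\frac{a_i}D\langle\bar\zeta_i,\zeta_{i-1}-\zeta_k\rangle+\sum_{i=b+1}^{n}\frac{a_i}D\langle\bar\zeta_i,\zeta_{i-1}-\zeta_n\rangle.$$
The terms with $i\le n$ sum to at most $2r^2$. If $b=n+1$, there is one more term, and it is at most $\kappa r(r+\|\zeta_b\|)\le(\kappa+\frac12\kappa^2)r^2+\frac12\|\zeta_b\|^2$.

Adding the three bounds proves the lemma. ∎

## Appendix C. Proof of Lemma 5.1

We have $\Psi_k\le\Phi$ everywhere. It therefore suffices to show that

$$\Phi(y_k)=\Psi_k(y_k)\ge\sigma_{k+1},\tag{C.1}$$

because $y_k$ then also minimizes $\Phi(y)+\frac12\|x_k-y\|^2$.

Directions chosen after step $k$ are orthogonal to both $x_k$ and $y_k$. Hence $p_j(y_k)=\sigma_j$ for $j>k$, and a piece $l$ omitted from $S_k$ has the value $1-l/m$ at $y_k$. We also use $0\le T(j+1)-T(j)\le\varepsilon$ and $\sigma_j-\sigma_{j+1}\ge35\varepsilon$. Unless stated otherwise, functions are evaluated at $y_k$.

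**Regular step.** The omitted pieces are at most $1$, so $(S-1)_+=(S_k-1)_+$. The two terms of $\Psi_k$ depend on orthogonal directions, so $p_i=p_i(x_k)-\lambda_i\sigma_i^2$ for $i\le k$.

Write $q=\Lambda(t)\le1/3$ and $t=\bar\sigma+t'\sigma_k^2$, where $0\le t'\le1/4$. Then

$$p_k=\bar\sigma+q\sigma_k^2,\qquad p_i+T(k+1-i)\le t\quad(i<k),$$

with equality in the latter when $\lambda_i>0$. Either $t'=0$ or $q=1/3$, and in both cases

$$\frac{h_k-\bar\sigma}{\sigma_k^2}\ge q\big(t'-\tfrac1{40}\big)+(1-q)q\ge\max\{t',q/3\}.\tag{C.2}$$

For $j<k$, it follows that

$$H_j\le t-\tfrac23T(k+1-j)\le h_k-\tfrac23\varepsilon\min\{k-j,m\}.$$

For $j>k$, we have $p_j\le\bar\sigma-35(j-k-1)\varepsilon$, and the maximum in $H_j$ is at most $\max\{t,p_k\}+(j-k-1)\varepsilon$. So (C.2) gives

$$H_j\le\bar\sigma+\tfrac13\max\{t',q\}\sigma_k^2-23(j-k-1)\varepsilon\le h_k-23(j-k-1)\varepsilon.$$

Thus every $j$ satisfies $h_j\le h_k-\frac23\varepsilon\min\{\operatorname{dist}(j,\{k,k+1\}),m\}$. By the triangle inequality,

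$$\tfrac12(h_i+h_j)+\tfrac13T(j-i)\le h_k\qquad(i\le j).$$

Hence $\Phi_{ij}\le\Psi_k$ for all pairs. Also $\Psi_k\ge h_k\ge\bar\sigma=\sigma_{k+1}>\Delta$, which proves (C.1).

**Slow step.** The vector $x_k-y_k$ is a convex combination of subgradients of those $\Phi_{ij}$, with $S_k$ in place of $S$, that attain $\Psi_k$ at $y_k$. Hence

$$x_k-y_k=-\sum_{i\le k}\lambda_i\sigma_ie_i-\gamma\sum_l\nu_le'_l,\tag{C.3}$$

where $\lambda$ is a probability vector, $\nu\ge0$ and $\sum_l\nu_l\le\Delta/3$.

If this step chose $e'_l$, then piece $l$ has the value

$$1-l/m-\gamma^2\nu_l\ge1-l/m-1/(3m)>1-(l+1)/m\ge0.$$

So $S=S_k>0$ in this case. If no direction was left to choose, then $S=S_k$ by definition.

Put $q=1-\lambda_k$, so that $p_k=\bar\sigma+q\sigma_k^2$. We claim that $q\ge1/5$. Otherwise $\lambda_k>2/3$, which is possible only if $i=k$ attains the maximum in $H_k$. Then, for $i<k$,

$$p_i(x_k)+T(k+1-i)\le p_k+\varepsilon+\lambda_i\sigma_i^2\le\bar\sigma+\sigma_k^2/4+\lambda_i\sigma_i^2.$$

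This gives $\Lambda(\bar\sigma+\sigma_k^2/4)\le q<1/3$, contradicting that the step is slow.

Consequently $\sigma_{k+1}=\bar\sigma+\sigma_k^2/8\le p_k-3\varepsilon$, and $p_j\le p_k-3(j-k)\varepsilon$ for $j>k$. The maximum in $H_j$ exceeds the one in $H_k$ by at most $(j-k)\varepsilon$. Therefore

$$h_j\le H_j\le h_k-\tfrac53(j-k)\varepsilon\qquad(j>k).$$

Now take a pair $(i,j)$ with $j>k$ and replace it by $(\min\{i,k\},k)$. The first term of $\Phi_{ij}$ increases by at least $\frac56(j-k)\varepsilon$, and the second decreases by at most $\frac13(j-k)\varepsilon$. So $\Phi_{ij}\le\Psi_k$ for all pairs. Finally, $\Psi_k\ge H_k\ge p_k\ge\sigma_{k+1}>\Delta$, which proves (C.1). ∎

## Appendix D. Proof of Lemma 5.2

At a regular step, the component of the gradient along $e_k$ has size at least $\frac23\sigma_k$, which suffices.

At one of the first $m$ slow steps, Appendix C shows that $S(y_k)>0$. Consider the convex combination of active pairs behind (C.3). Call a pair $(i,j)$ *long* if $j-i\ge m+1$, which means $T(j-i)=\Delta$, and *short* otherwise.

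Suppose that the long pairs have total weight at least $1/2$. Then $\sum_l\nu_l\ge\Delta/6$, and the Cauchy–Schwarz inequality gives

$$\|\nabla f(x_k)\|\ge\frac{\gamma\Delta}{6\sqrt m}=\frac16\sqrt{\frac\varepsilon m}.$$

Otherwise the short pairs have total weight above $1/2$. Two active short pairs $(i,j)$ and $(i',j')$ cannot have $i'\ge i+2m+1$. If they did, $(i,i')$ and $(j,j')$ would both be long, and $S(y_k)>0$ would give

$$\Phi_{ii'}(y_k)+\Phi_{jj'}(y_k)>\Phi_{ij}(y_k)+\Phi_{i'j'}(y_k)=2\Psi_k(y_k),$$

which is impossible.

So the first indices of the active short pairs lie in a set $J$ with $|J|\le2m+1$. A pair $(i,j)$ contributes at least $\frac12\cdot\frac23$ of its weight to $\lambda_i$, so $\sum_{i\in J}\lambda_i\ge1/6$. Since $\sigma_i^2\ge40\varepsilon$,

$$\|\nabla f(x_k)\|\ge\frac16\sqrt{\frac{40\varepsilon}{2m+1}}\ge\frac16\sqrt{\frac\varepsilon m}.\qquad∎$$
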